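# A Direct Proof of the Tuan–Sach Existence Theorem for Generalized Quasivariational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuan and Sach proved that two generalized quasivariational inclusion problems on convex subsets of locally convex Hausdorff spaces are solvable under compactness, semicontinuity and acyclicity assumptions. We give a short proof under the same assumptions, modelled on the no-retraction proof of Brouwer's theorem. It invokes no fixed point theorem and no Künneth formula, and takes from algebraic topology only the basic properties of Čech cohomology. In their quasiconvex special case, the KKM theorem is replaced by the connectedness of a segment.

## 1. Introduction

Throughout, $K$ and $E$ are nonempty convex subsets of locally convex Hausdorff spaces $X$ and $Z$, respectively, and $Y$ is a topological space. The data are maps $A:K\to2^K$, $B:E\times K\to2^E$ and $F,C:E\times K\times K\to2^Y$ with nonempty values. We seek a pair $(z_0,x_0)\in E\times K$ that satisfies the constraints $z_0\in B(z_0,x_0)$, $x_0\in A(x_0)$ and one of the following conditions.

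Problem $(P_1)$: $\quad F(z_0,x_0,x)\subset C(z_0,x_0,x_0)$ for every $x\in A(x_0)$.

Problem $(P_2)$: $\quad F(z_0,x_0,x_0)\subset C(z_0,x_0,x)$ for every $x\in A(x_0)$.

The main existence theorem for these problems is Theorem 3.1 of Tuan and Sach [15], which extends results of Tan [14]. Their proof shows that an auxiliary product map is acyclic, using a closed graph lemma, two propositions on upper semicontinuity and the Künneth formula. It then quotes Park's extension [10] of the Eilenberg–Montgomery fixed point theorem [3]. Later work, such as [6], also quotes a fixed point theorem for acyclic maps. That citation carries the main difficulty, since Park's theorem is itself a special case of the result to be proved (Remark 1).

We argue directly on the graph of the auxiliary map. Projecting this graph one coordinate at a time makes the Künneth formula unnecessary. The graph only has to be closed, so neither proposition on upper semicontinuity is needed, and one observation gives closedness for both problems. The ray construction on a ball then finishes the proof, without Lefschetz numbers or degree theory. The case of the Vietoris–Begle theorem [1] that we need is proved in a few lines.

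The topological devices are classical, and the contribution is their arrangement into a short complete proof. The closest earlier argument known to us is that of Connelly [2], who combined the no-retraction method with the Leray spectral sequence for set-valued maps of a Euclidean ball. The induction in Lemma 2.1 is the comparison argument for cohomology theories found in Lawson [9] and Spanier [13]. Composing projections with acyclic fibres is familiar from Górniewicz's theory [5] (see also [11]), and the reduction to a polytope is Schauder's.

Sec. 2 contains the cohomological lemma, Sec. 3 the main proof, and Sec. 4 the quasiconvex case.

## 2. Preliminaries

Let $G:W\to2^V$ be a map between topological spaces. It is *usc* if $\{w:G(w)\subset N\}$ is open for every open $N\subset V$, and *lsc* if $\{w:G(w)\cap N\ne\emptyset\}$ is open for every such $N$. It is *continuous* if both hold, and *compact* if all its values lie in one compact subset of $V$. A nonempty space is *acyclic* if its reduced rational Čech homology is zero. An *acyclic map* is a usc map with nonempty compact acyclic values.

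We write $H^*$ for rational Čech cohomology of compact Hausdorff pairs. The rational Čech homology of a compact Hausdorff space is the vector space dual of its cohomology, as one sees by passing to the limit over finite nerves. So a compact acyclic space has the cohomology of a point.

We use the following textbook properties [4, Chaps. I, IX, X], [12, Chap. 6]. The theory $H^*$ vanishes in negative degrees, is homotopy invariant, and has the exact sequence of a pair. The reduced group $\widetilde H^{d-1}(S^{d-1})$ is nonzero for $d\ge1$. Finally, for a compact pair $(W,\Gamma)$ and closed sets $N\subset W$, the groups
$$h^k(N)=H^k(N,N\cap\Gamma)$$
have the continuity and Mayer–Vietoris properties:

**(C)** $h^k(\bigcap_\alpha N_\alpha)=\varinjlim h^k(N_\alpha)$ for every downward directed family of closed sets.

**(MV)** The sequence $h^{k-1}(N\cap N')\to h^k(N\cup N')\to h^k(N)\oplus h^k(N')$ is exact.

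**Lemma 2.1** (Vietoris–Begle). *Let $p:\Gamma\to L$ be a continuous map of compact Hausdorff spaces whose fibres are nonempty and acyclic. Then $p^*:H^*(L)\to H^*(\Gamma)$ is an isomorphism.*

*Proof.* Choose an embedding $e$ of $\Gamma$ in a cube $J=[0,1]^I$, and identify $\Gamma$ with its image under $(p,e)$ in $W=L\times J$. We claim that $h^k(M\times J)=0$ for all $k$ and all closed $M\subset L$. When $M$ is a point, this follows from the exact sequence of a pair, since $J$ and the fibre are both acyclic.

For general $M$ we use induction on $k$, starting in degree $-1$. Let $u\in h^k(M\times J)$. By (C) and the case of a point, each point of $M$ has a closed neighborhood $N$ in $M$ such that $u$ vanishes on $N\times J$. If $u$ vanishes on $N\times J$ and on $N'\times J$, then it vanishes on their union, by (MV) and the induction hypothesis. Finitely many such neighborhoods cover $M$, so $u=0$.

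Taking $M=L$, we see that the inclusion $\Gamma\subset L\times J$ induces an isomorphism. So does the projection $L\times J\to L$, because $J$ is contractible. Their composite is $p$. ∎

## 3. Existence Theorems

The semicontinuity assumptions enter through two elementary facts.

**Lemma 3.1.** *Let $G:W\to2^V$ be a map between topological spaces.*

(i) *If $G$ is usc with closed values and $V$ is regular, then $G$ has closed graph.*

(ii) *If $G$ is lsc and $R\subset W\times V$ is closed, then $\{w:\{w\}\times G(w)\subset R\}$ is closed.*

*Proof.* (i) If $v\notin G(w)$, take disjoint open sets $N\supset G(w)$ and $N'\ni v$. Then $\{w':G(w')\subset N\}\times N'$ is a neighborhood of $(w,v)$ missing the graph.

(ii) If $v\in G(w)$ and $(w,v)\notin R$, take an open box $U\times N\ni(w,v)$ missing $R$. Then $\{w'\in U:G(w')\cap N\ne\emptyset\}$ is a neighborhood of $w$ missing the set in question. ∎

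Put $Q=E\times K$. Following [15], for $w=(z,\xi)\in Q$ define
$$T_1(w)=\{x\in A(\xi):F(w,\eta)\subset C(w,x)\ \text{ for all }\eta\in A(\xi)\},$$
$$T_2(w)=\{x\in A(\xi):F(w,x)\subset C(w,\eta)\ \text{ for all }\eta\in A(\xi)\}.$$

**Theorem 3.1** [15, Theorem 3.1]. *Fix $j\in\{1,2\}$. Suppose that*

(a) *$A$ is compact and continuous, with closed values;*

(b) *$B$ is compact and acyclic;*

(c) *$F$ is lsc and $C$ has closed graph;*

(d) *$T_j(w)$ is nonempty and acyclic for every $w\in Q$.*

*Then Problem $(P_j)$ has a solution.*

*Proof.* Let
$$\mathcal G=\{(w,v)\in Q\times Q: v\in B(w)\times T_j(w)\}.$$
A point $w$ solves $(P_j)$ exactly when $(w,w)\in\mathcal G$. Suppose there is no such point. Since $A$ and $B$ are compact maps, $\mathcal G\subset Q\times S$ for some compact set $S\subset Q$.

*Step 1: $\mathcal G$ is closed.* Apply Lemma 3.1(ii) to the lsc map $(w,x,x')\mapsto F(w,x)$ and the closed condition $y\in C(w,x')$. It shows that $F(w,x)\subset C(w,x')$ is a closed condition on $(w,x,x')$. A second application, to the lsc map $(z,\xi,x)\mapsto A(\xi)$, shows that the quantified condition defining $T_j$ is closed in $(w,x)$. The graphs of $A$ and $B$ are closed by Lemma 3.1(i). Hence $\mathcal G$ is closed in $Q\times Q$.

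*Step 2: reduction to a polytope.* There is a continuous seminorm $\|\cdot\|$ on $Z\times X$ such that
$$\|w-v\|\ge1\quad\text{for all }(w,v)\in\mathcal G.\tag{3.1}$$
Otherwise, choose for each continuous seminorm $\nu$ a pair $(w_\nu,v_\nu)\in\mathcal G$ with $\nu(w_\nu-v_\nu)<1$. With the seminorms directed by pointwise order, $w_\nu-v_\nu\to0$. A subnet of $(v_\nu)$ converges to some $v\in S$, and Step 1 gives $(v,v)\in\mathcal G$, which was excluded.

Cover $S$ by finitely many open unit balls of this seminorm, with centres $a_1,\dots,a_n\in S$. Let $P\subset Q$ be the convex hull of the centres. On the nonempty compact set $\Gamma=\mathcal G\cap(P\times S)$, define continuous maps $p,q:\Gamma\to P$ by
$$p(w,v)=w,\qquad q(w,v)=\frac{\sum_i\lambda_i(v)a_i}{\sum_i\lambda_i(v)},\qquad \lambda_i(v)=\max\{0,1-\|v-a_i\|\}.$$
Only centres with $\|a_i-v\|<1$ contribute, so $\|q(w,v)-v\|<1$. By (3.1), $p$ and $q$ agree nowhere. In particular, $P$ is not a point. Using a homeomorphism, we now identify $P$ with the closed Euclidean unit ball in $\mathbb R^d$, where $d\ge1$.

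*Step 3: two projections.* For closed $M\subset P$, the map $p:p^{-1}(M)\to M$ is the composite
$$\{(w,b,x):w\in M,\ b\in B(w),\ x\in T_j(w)\}\longrightarrow\{(w,b):w\in M,\ b\in B(w)\}\longrightarrow M.$$
All three spaces are compact Hausdorff. The fibres of the first projection are copies of the sets $T_j(w)$, and those of the second are copies of the sets $B(w)$. By Lemma 2.1, both projections induce isomorphisms. Taking $M=P$ and $M=\partial P$, and writing $\Gamma_0=p^{-1}(\partial P)$, we obtain
$$\widetilde H^{d-1}(\Gamma)=0,\qquad (p|_{\Gamma_0})^*\ne0\ \text{ on }\widetilde H^{d-1}(\partial P).\tag{3.2}$$

*Step 4: the ray.* Follow the ray from $q(\gamma)$ through $p(\gamma)$ to the point $r(\gamma)$ where it leaves the ball. Explicitly, $r=q+t(p-q)$, where $t$ is the larger root of $|q+t(p-q)|^2=1$. Since $p\ne q$ and $|p|,|q|\le1$, this quadratic has one root $\le0$ and one root $\ge1$, both continuous in $\gamma$. Thus $r:\Gamma\to\partial P$ is continuous. On $\Gamma_0$ we have $t=1$, so $r=p$ there.

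Consequently $(p|_{\Gamma_0})^*$ factors as
$$\widetilde H^{d-1}(\partial P)\xrightarrow{\ r^*\ }\widetilde H^{d-1}(\Gamma)\longrightarrow\widetilde H^{d-1}(\Gamma_0).$$
This contradicts (3.2). ∎

*Remark 1.* Take $K=Y=\{0\}$, and let $A$, $F$ and $C$ have the constant value $\{0\}$. Theorem 3.1 then says that every compact acyclic self-map of the convex set $E$ has a fixed point. This is Park's theorem [10], so the argument above also proves the result on which [15] relies.

## 4. Special Cases

In this section $Y$ is a topological vector space, and convex cones contain $0$. Let $D\subset Y$ be a convex cone and $a\subset X$ a convex set. Write $[x_1,x_2]$ for the segment joining $x_1$ and $x_2$. We use the two notions of quasiconvexity considered in [15] for a map $f:a\to2^Y$.

- $f$ is *properly $D$-quasiconvex* if, whenever $x_1,x_2\in a$, $v_1\in f(x_1)$, $v_2\in f(x_2)$ and $x\in[x_1,x_2]$, at least one $v_i$ lies in $f(x)+D$.
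- $f$ is *lower $(-D)$-quasiconvex* if, whenever $x_1,x_2\in a$ and $x\in[x_1,x_2]$, we have $f(x)\subset f(x_i)+D$ for at least one $i$.

For such maps, Tuan and Sach verify hypothesis (d) by means of Fan's KKM theorem and four lemmas. The next lemma suffices instead. Its use of connectedness comes from minimax theory (see Joó [7] and Kindler [8]).

**Lemma 4.1.** *Let $a\subset X$ be compact and convex, and let $\mathcal L$ be a nonempty family of nonempty closed subsets of $a$. Suppose that*
$$[x,x']\subset L\cup L'\quad\text{whenever }L,L'\in\mathcal L,\ x\in L,\ x'\in L'.\tag{4.1}$$
*Then $\bigcap\mathcal L$ is nonempty and convex.*

*Proof.* Taking $L=L'$ shows that every member is convex. Let $M$ be a nonempty intersection of finitely many members, and let $L'\in\mathcal L$. For $x\in M$ and $x'\in L'$, condition (4.1) gives $[x,x']\subset M\cup L'$. The segment is connected and meets both closed sets, so $M\cap L'\ne\emptyset$. By induction, $\mathcal L$ has the finite intersection property, and compactness completes the proof. ∎

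**Theorem 4.1** [15, Theorem 4.1]. *Assume* (a)–(c) *of Theorem 3.1, and let $A$ have convex values. Suppose that*
$$C(w,x)=F(w,x)+D(w)\qquad(w\in Q,\ x\in K),$$
*where each $D(w)$ is a convex cone. If, for every $w=(z,\xi)\in Q$, the map $F(w,\cdot)$ is properly $D(w)$-quasiconvex (resp. lower $(-D(w))$-quasiconvex) on $A(\xi)$, then Problem $(P_1)$ (resp. $(P_2)$) has a solution.*

*Proof.* Fix $w=(z,\xi)$, and put $a=A(\xi)$, $f=F(w,\cdot)$, $D=D(w)$ and $c=f+D$. The set $a$ is nonempty, compact and convex. The map $c$ has closed graph and satisfies $c(x)+D=c(x)$.

For $(P_1)$, consider the nonempty closed sets
$$L_y=\{x\in a:y\in c(x)\},\qquad y\in f(a).$$
Their intersection is $T_1(w)$. Given $x_i\in L_{y_i}$ for $i=1,2$, choose $v_i\in f(x_i)$ with $y_i\in v_i+D$. For each $x\in[x_1,x_2]$, some $v_i$ lies in $c(x)$, and then so does $y_i$. This is (4.1).

For $(P_2)$, consider
$$L_\eta=\{x\in a:f(x)\subset c(\eta)\},\qquad\eta\in a.$$
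Each $L_\eta$ contains $\eta$ and is closed by Lemma 3.1(ii). Their intersection is $T_2(w)$. If $x_i\in L_{\eta_i}$ for $i=1,2$ and $x\in[x_1,x_2]$, then $f(x)\subset f(x_i)+D\subset c(\eta_i)$ for some $i$. Again (4.1) holds.

In either case, Lemma 4.1 shows that $T_j(w)$ is nonempty and convex, hence acyclic. Theorem 3.1 applies. ∎
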